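# The Number of Secret Keys for Covert Communication Over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many secret keys are needed to send one of $M$ messages covertly over $n$ uses of an additive white Gaussian noise (AWGN) channel. The maximal error probability is at most a fixed $\epsilon\in(0,1)$, and the Kullback–Leibler (KL) divergence at the adversary is at most $\delta$. We assume that $M\to\infty$, that the ratio of the noise variances stays away from zero and infinity, and that $\delta$ is bounded; it may vanish at any rate. Our achievability and converse bounds are one explicit function of the codeword energy, evaluated at energies that differ by $o(1)$. They determine the least number of keys, up to a factor $1+o(1)$ and rounding, whenever $\ln M$ is at least a constant multiple of $\sqrt{\ln M}$ below its largest possible value. For fixed $\delta$, keyless communication has a threshold of width $o(n^{-1/2})$ in the adversary's noise variance, across which the throughput jumps from $O(1)$ to $(1+o(1))\sqrt{n\delta}$ nats.

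## I. Introduction

In covert communication, a message must be delivered while an adversary remains unsure whether anything was sent. Bash, Goeckel and Towsley [1] showed that the order of $\sqrt n$ nats can be sent in this way over $n$ uses of an AWGN channel. The constant in this square-root law was found in [2], [3]. Unless the adversary has the worse channel, communication consumes a secret key, whose first-order length Bloch [3] obtained through channel resolvability. Key-length bounds for other additive noises appear in [4].

Beyond first order, more is known about the message than about the key. Tahmasbi and Bloch [5] found the second-order throughput of binary-input discrete channels under a KL constraint, but characterized the key only to first order. Like them, we use maximal error probability. Average error probability changes even the leading term [6].

For AWGN channels, Yu, Ying, Wei and Zhang [7] analyzed truncated Gaussian codes with a fixed parameter $\mu\in(1/2,1)$. With noise-variance ratio $\sigma^2$, their codes carry $\mu\sigma^2\sqrt{n\delta}+O(n^{1/4})$ nats using $[\mu^{-1}-\mu\sigma^2]^+\sqrt{n\delta}+O(n^{1/4})$ nats of key. Their converse has leading term $\sigma^2\sqrt{n\delta}$. They left open both matching second-order bounds and the necessary key size. Liu, Wang and Zhou [8] have since determined the throughput of complex multi-antenna channels to within $O(\ln n)$. They allow an unlimited key and also list its size as open.

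This paper determines the trade-off between messages and keys through its constant term. Throughout, $\epsilon$ is fixed, $\sigma$ stays in a compact subset of $(0,\infty)$, and $\delta$ is bounded. The contributions are the following.

1. *Matching bounds on the number of keys.* For $M\to\infty$, Theorem 1 brackets the least number of keys between two values of one function at energies $o(1)$ apart. This gives that number up to a factor $1+o(1)$ and rounding, except within $o(\sqrt{\ln M})$ nats of the largest message length.
2. *Arbitrarily small covertness budgets.* The theorem needs no lower bound on $\delta$. When $\delta$ is a negative power of $M$, the key obeys a different first-order law, and a noisier adversary no longer guarantees keyless operation (Corollary 3).
3. *A sharp keyless threshold.* For fixed $\delta$, we locate to within $o(n^{-1/2})$ the noise variance at which keyless throughput jumps from bounded to order $\sqrt n$ (Corollary 2).

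**Table I.** Gaussian results under a KL constraint and maximal error probability.

| Reference | Budget $\delta$ | Message length | Key length |
|---|---|---|---|
| [7] | fixed | leading terms differ by a factor $\mu$ | sufficient size only |
| [8] | fixed | within $O(\ln n)$ | not analyzed |
| This work | any bounded sequence | within $o(1)$ for an unlimited key, if $n\delta\to\infty$ | within $o(1)$ and rounding, under (6) |

Several tools come from earlier work. The analysis of spherical codes by Student statistics is Shannon's [9]. Euler's constant appears in the random-coding bound at fixed power in [10], where it is the remaining gap to the converse. Mulgund [11] solved the reliability problem exactly for unlimited dimension and a per-codeword energy limit. That result does not suffice here, because the dimension affects the constant term and covertness limits only the average energy.

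Our Lemma 4 is a non-centered form of a product inequality of Milman, Nakamura and Tsuji (see [11, Lemma 4.1]). Its proof adapts the self-convolution and exponential tilting used in [11]. Splitting an observation in two follows the incremental-channel idea of [13]. Yassaee [12] found the exact order of the resolvability error of random codebooks, whereas we need its constant and a converse for every codebook.

Section II gives the model and the main theorem. Section III proves achievability and the converse. Section IV draws consequences, and Section V concludes. Technical proofs are in the Appendix.

## II. Preliminaries

### A. Notations

All quantities are in nats; [7] uses bits. The standard normal density and distribution function are $\phi$ and $\Phi$. The symbols $\xi,\xi_k$ denote standard normal variables, and $\boldsymbol\xi,\boldsymbol\xi'$ independent standard normal vectors. Euler's constant is $\gamma$. We put
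$$q=\Phi^{-1}(1-\epsilon),\qquad \psi(t)=\mathbb E(\xi-t)^+=\phi(t)-t\Phi(-t).$$
For $t>0$, the Mills-ratio bound gives $\psi(t)\le\Phi(-t)/t$.

An overline on an indexed quantity denotes its average over codewords, and $c$ denotes a positive constant that may change. Asymptotic statements concern arbitrary sequences of codes and parameters. They are therefore uniform, and we may pass to subsequences in proving them.

### B. The Channel Model

When Alice sends $\boldsymbol x\in\mathbb R^n$, the receiver Bob observes $\boldsymbol x+\boldsymbol\xi$ and the adversary Willie observes $\boldsymbol x+\sigma\boldsymbol\xi'$. Silence corresponds to $\boldsymbol x=\boldsymbol 0$.

### C. Definitions of Codes for AWGN Covert Channels

We use the codes of [7].

**Definition 1.** An $(M,K,n,\epsilon,\sigma,\delta)$ code has a codeword $\boldsymbol x_{kw}\in\mathbb R^n$ for each key $k\le K$ and message $w\le M$. A decoder that knows $k$ errs with probability at most $\epsilon$ for every $(k,w)$, and
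$$\mathbb D\Big(\frac1{MK}\sum_{k,w}\mathcal N(\boldsymbol x_{kw},\sigma^2I)\,\Big\|\,\mathcal N(\boldsymbol 0,\sigma^2I)\Big)\le\delta .$$

Let $K^*(n,M)$ be the least $K$ for which such a code exists, or $\infty$ if there is none. Let $M^*(n,K)$ be the largest $M$ with $K^*(n,M)\le K$.

### D. Main Results and Outline of the Proof

Reliability is described by
$$\mathsf m_n(E)=\frac12(\sqrt E-q)^2+\frac12\ln(2\pi E)-\gamma-\frac{E^2}{4n}.\tag{1}$$
Its derivative is at least $1/4$ on $[\max(1,16q^2),n/4]$. For $M\to\infty$ with $\ln M=O(\sqrt n)$, let $E_n(M)$ be the solution of $\mathsf m_n(E)=\ln M$ in this interval. Then $E_n(M)\sim2\ln M$.

Covertness is described by
$$\mathsf C_n(S)=\frac n2\ln\Big(1+\frac Sn\Big),\qquad \mathsf G_n(S)=\frac S2-\mathsf C_n(S),\tag{2}$$
$$g(u)=\int_0^1\ln(1+\theta u)\,d\theta=\Big(1+\frac1u\Big)\ln(1+u)-1,\qquad \mathsf R(S,\ell)=\mathbb E\,g\big(e^{\sqrt S\xi-\ell}\big).\tag{3}$$
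Here $\mathsf G_n$ is the divergence caused by the transmitted energy, and $\mathsf R$ is the extra divergence caused by a finite codebook. Note that $\mathsf G_n'(S)=S/(2(n+S))$ and $0<\mathsf G_n''\le1/(2n)$.

Let $S^*$ solve $\mathsf G_n(S^*)=\delta$. For $0<S<S^*$ define
$$\Lambda_n(S)=\mathsf C_n(S)+\ell(S),\qquad\text{where}\quad \mathsf R(S,\ell(S))=\delta-\mathsf G_n(S).\tag{4}$$
The solution $\ell(S)$ is unique because $\mathsf R(S,\cdot)$ decreases from $\infty$ to $0$. For $S\ge S^*$ put $\Lambda_n(S)=\infty$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $M,\sigma,\delta$ depend on $n$ so that $M\to\infty$, $\ln M=O(\sqrt n)$, $\sigma$ stays in a compact subset of $(0,\infty)$, and $0<\delta=O(1)$. Put $S_n=E_n(M)/\sigma^2$. For every fixed $\eta>0$ and all large $n$,*
$$\Big\lceil \frac{e^{\Lambda_n(S_n-\eta)}}M\Big\rceil\le K^*(n,M)\le\Big\lceil \frac{e^{\Lambda_n(S_n+\eta)}}M\Big\rceil .\tag{5}$$
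*If in addition*
$$S_n+c\sqrt{S_n}\le S^*\tag{6}$$
*for some constant $c>0$, then*
$$K^*(n,M)=\big\lceil(1+o(1))\,e^{\Lambda_n(S_n)}/M\big\rceil .\tag{7}$$

**Remark 1.** The assumption $\ln M=O(\sqrt n)$ holds for all codes, as shown in Section III-D. By (5), if $n\delta\to\infty$, the largest message length with an unlimited key is $\mathsf m_n(\sigma^2S^*)+o(1)$. Condition (6) says that $\ln M$ is below this value by at least a constant multiple of $\sqrt{\ln M}$.

*Achievability.* We draw codewords uniformly from a sphere. Lemma 2 shows that all of them are reliable with high probability, so no expurgation is needed. Theorem 2 bounds the expected divergence.

*Converse.* Theorem 3 shows that reliability forces an average energy of $E_n(M)-o(1)$. Theorem 4 shows that hiding this energy requires as many codewords as the random construction uses.

### E. Related Distributions

In analyzing covertness we divide Willie's observation by $\sigma$, so that his noise has unit variance. For $S\ge0$ let $P=S/n$ and $Q_S=\mathcal N(\boldsymbol 0,(1+P)I)$.

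A list $\mathcal C$ of $N$ words $\boldsymbol x_j$, with energies $s_j=\|\boldsymbol x_j\|^2$, induces $Q_{\mathcal C}=N^{-1}\sum_j\mathcal N(\boldsymbol x_j,I)$. Integrating $\ln(dQ_S/dQ_0)$ gives
$$\mathbb D(Q_{\mathcal C}\|Q_0)=\mathsf G_n(S)+\mathbb D(Q_{\mathcal C}\|Q_S)+\frac{P(\bar s-S)}{2(1+P)}.\tag{8}$$

Let $i_S(\boldsymbol x,\cdot)$ be the log-likelihood ratio of $\mathcal N(\boldsymbol x,I)$ to $Q_S$. If $\|\boldsymbol x\|^2=s$ and $\xi_1$ is the noise coordinate along $\boldsymbol x$, then
$$i_S(\boldsymbol x,\boldsymbol x+\boldsymbol\xi)=\mathsf C_n(S)+\frac{s-S+2\sqrt s\,\xi_1-P(\|\boldsymbol\xi\|^2-n)}{2(1+P)}.\tag{9}$$

If $\boldsymbol X$ is uniform on the sphere of squared radius $S$, comparison of even moments gives
$$\mathbb E e^{\langle\boldsymbol X,\boldsymbol z\rangle}\le e^{S\|\boldsymbol z\|^2/(2n)}.\tag{10}$$

Finally, put $\hat g(y)=g(e^y)$, $f(u)=ug(u)$ and $g_L(v)=\mathbb E\,g(ve^{L/2+\sqrt L\xi})$.

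**Lemma 1.**

*(a) The function $g$ is increasing and concave, and $\frac13\min(1,u)\le g(u)\le u^\alpha/\alpha$ for $0<\alpha\le1$. Also $0\le\hat g''\le\hat g'$ and $\hat g'(y)\ge\frac14\min(1,e^y)$.*

*(b) The function $\mathsf R$ is convex in $\ell$, and $0\le2\partial_S\mathsf R\le-\partial_\ell\mathsf R$. For $S\ge1$, $\ell>0$ and $\alpha=\min(1,\ell/S)$,*
$$\frac c{\sqrt S}\le \mathsf R(S,\ell)\,e^{\alpha\ell-\alpha^2S/2}\le\frac1\alpha,\qquad -\partial_\ell\mathsf R\ge\frac{\mathsf R}{4(1+S/\ell)}.\tag{11}$$

*(c) With $t=(\ell+1)/\sqrt S$, we have $\mathsf R(S,\ell)\ge\sqrt S\psi(t)$. If $0\le t\le\sqrt S/4$, the difference is $O(\phi(t)/\sqrt S)$.*

*(d) The function $g_L(v)$ is increasing and convex in $L$, and $\partial_Lg_L\le\frac32g_L$.*

*Proof:* See the Appendix.

By (b), $\ell(S)$ is increasing. Hence
$$\Lambda_n(S+h)\ge\Lambda_n(S)+h/3\qquad(h\ge0,\ S+h\le n/2).\tag{12}$$
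By (c), if $S\to\infty$ and $\mathsf R(S,\ell)=O(1)$, then
$$\ell\ge(1-o(1))\sqrt{S\ln S}.\tag{13}$$

## III. Throughput and Key Analysis Over AWGN Channels

### A. Random Coding, Decoding and Reliability Analysis

Bob selects the codeword having the largest inner product with his observation. Ties count as errors.

**Lemma 2.** *Let $M\to\infty$, $\ln M=O(\sqrt n)$ and $E=E_n(M)$. Draw $M$ words independently and uniformly with energy $E+h$, where $h$ stays in a compact subset of $(0,\infty)$. For every fixed $A$, the probability that the resulting code has maximal error probability above $\epsilon$ is $o(e^{-AE}n^{-A})$.*

*Proof:* See the Appendix.

### B. Resolvability Analysis

The resolvability bound used in [5], [7] has $\ln(1+u)$ in place of $g(u)$, which loses a constant factor in the number of keys. The next lemma removes this loss.

**Lemma 3.** *Let $u_1,\dots,u_N$ be independent and nonnegative, and suppose that $U=\sum_ju_j$ has mean one. With $\kappa=\sum_j\mathbb E[u_j\min(1,u_j)]$,*
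$$\mathbb E[U\ln U]\le\sum_j\mathbb Ef(u_j)+O(\kappa^2),$$
*where the implied constant is absolute.*

**Theorem 2.** *Let $S\to\infty$, $S=O(\sqrt n)$ and $\ell/\sqrt S\to\infty$. Let $\mathcal C$ consist of $N$ independent uniform words of energy $S$. If $\ln N\ge\mathsf C_n(S)+\ell+\eta$ for a fixed $\eta>0$, then*
$$\mathbb E\,\mathbb D(Q_{\mathcal C}\|Q_0)\le\mathsf G_n(S)+\mathsf R(S,\ell)+o(S/n).$$

*Proofs:* See the Appendix.

### C. Existence of the Codebooks and Achievability Bound

We prove the upper bound in (5), and may assume $S_n+\eta<S^*$. Put
$$S=S_n+\eta/3,\qquad S'=S_n+2\eta/3,\qquad \ell=\ell(S'),\qquad K=\lceil e^{\Lambda_n(S')}/M\rceil .$$
Since $S'+\eta/3<S^*$, we have $\mathsf R(S',\ell)\ge cS/n$. Also $\mathsf R(S',\ell)\le e^{S'/2-\ell}$, because $g(u)\le u$. Thus $\ln K=O(S+\ln n)$.

Draw all $MK$ words independently and uniformly with energy $\sigma^2S$. By Lemma 2 and a union bound, all $K$ subcodes are reliable with probability $1-o(1/n)$.

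We have $\ln(MK)\ge\mathsf C_n(S)+\ell+\eta/9$. By (13), Theorem 2 applies, and the expected divergence is at most
$$\mathsf G_n(S)+\mathsf R(S',\ell)+o(S/n)=\delta-[\mathsf G_n(S')-\mathsf G_n(S)]+o(S/n)\le\delta-cS/n .$$
Divergence is nonnegative and $\delta$ is bounded, so the expectation conditioned on reliability is still at most $\delta$. A code with $K$ keys therefore exists, and (12) completes the proof. ∎

### D. Converse Bound

The converse rests on one Gaussian inequality.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_N$ be jointly Gaussian with standard normal marginals. Let $F_j:\mathbb R\to[0,\infty)$ be bounded, log-concave and positive near $0$. Then*
$$\mathbb E\prod_jF_j(\zeta_j)\ge\prod_jI(F_j),\qquad I(F):=\inf_{a\in\mathbb R}\mathbb E[F(\xi)e^{a\xi}].$$

We use one consequence of it for Bob and one for Willie.

**Lemma 5.** *(a) For such $\zeta_j$, uniformly in $N$ and the covariance as $\min_jz_j\to\infty$,*
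$$\mathbb P(\zeta_j\le z_j\text{ for all }j)\ge\exp\Big(-(1+o(1))\sum_j\Phi(-z_j)\Big).$$
*(b) For positive weights $\pi_j$ summing to one, any vectors $\boldsymbol v_j$, and $L\ge2$,*
$$\mathbb D\Big(\sum_j\pi_j\mathcal N(\boldsymbol v_j,I)\Big\|Q_0\Big)\ge(1-72Le^{-L/2})\sum_{j:\|\boldsymbol v_j\|^2\ge L}\pi_j\min\{g_L(\pi_j),\tfrac1{20}\}.$$

**Theorem 3.** *Let $M\to\infty$, $\ln M=O(\sqrt n)$ and $E=E_n(M)$. The energies $e_j$ of any $M$ words that Bob decodes with maximal error probability at most $\epsilon$ satisfy, for every sequence $b_n\to\infty$,*
$$\overline{(E-e_j)^+}=O(1),\qquad \overline{\min(e_j,E+b_n)}\ge E-o(1).$$

**Theorem 4.** *Let $S\to\infty$, $S=O(\sqrt n)$, $cS/n\le\Delta=O(1)$ and $\mathsf R(S,\ell)=\Delta$. Suppose that a list $\mathcal C$ of $N$ words satisfies*
$$\overline{(S-s_j)^+}=O(1),\qquad\overline{\min(s_j,S+\sqrt S)}\ge S,\qquad \mathbb D(Q_{\mathcal C}\|Q_0)\le\mathsf G_n(S)+\Delta .$$
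*Then $\ln N\ge\mathsf C_n(S)+\ell-o(1)$.*

*Proofs:* See the Appendix.

*Proof of the lower bound in (5).* Take any code and apply Theorem 3 to each subcode. After division by $\sigma$, the $MK$ words have $\bar s\ge S_n-o(1)$ and satisfy the energy conditions of Theorem 4 with $S=S_n-\eta/2$.

By (8), $\mathsf G_n(S+\eta/4)\le\delta$, so $\Delta=\delta-\mathsf G_n(S)\ge cS/n$. Theorem 4 and (12) give
$$\ln(MK)\ge\Lambda_n(S)-o(1)\ge\Lambda_n(S_n-\eta).\qquad∎$$

*Proof of (7).* Let $|S-S_n|\le1$. By convexity and (6),
$$\delta-\mathsf G_n(S)\ge(S^*-S)\,\mathsf G_n'(S)\ge c\sqrt S\,\mathsf G_n'(S).$$
Differentiating (4), and using Lemma 1(b) with $\ell\ge\sqrt S$, we obtain
$$0\le\ell'(S)=\frac{\partial_S\mathsf R+\mathsf G_n'(S)}{-\partial_\ell\mathsf R}\le\frac12+\frac{8\sqrt S\,\mathsf G_n'(S)}{\delta-\mathsf G_n(S)}=O(1).$$
Thus $\Lambda_n(S_n\pm\eta)=\Lambda_n(S_n)+O(\eta)$. Let $\eta\to0$ slowly in (5). ∎

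Finally, every code has $\ln M=O(\sqrt n)$. If $M\ge e^{A\sqrt n}$, apply Theorem 3 to the $\lceil e^{A\sqrt n}\rceil$ words of least energy in each subcode. The average energy of the code is then at least $(2A-o(1))\sqrt n$, which contradicts (8) for large $A$.

## IV. Consequences and Discussion

### A. Throughput–Key Tradeoff at a Fixed Covertness Budget

**Corollary 1.** *Fix $\epsilon$, $\sigma$ and $\delta$.*

*(a) Let $\sigma\le1$ and $M\to\infty$, and assume (6). With $S=S_n$ and $t=\psi^{-1}\big((\delta-\mathsf G_n(S))/\sqrt S\big)$,*
$$K^*(n,M)\sim\frac{e^{\gamma-1-q^2/2}}{\sqrt{2\pi\sigma^2S}}\exp\Big\{\frac{(1-\sigma^2)S}2+(t+q\sigma)\sqrt S-\frac{(1-\sigma^4)S^2}{4n}\Big\}.$$

*(b) Let $\sigma<1$, and let $K\to\infty$ at any rate. Then $\ln M^*(n,K)=\mathsf m_n(\sigma^2S_K)+o(1)$, where $S_K$ is the largest solution of $\Lambda_n(S)-\mathsf m_n(\sigma^2S)=\ln K$.*

*(c) If $\sigma>1$, then $\ln M^*(n,1)=\mathsf m_n(\sigma^2S^*)+o(1)$. A key therefore increases the number of messages by at most a factor $1+o(1)$.*

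*Proof:* See the Appendix.

For fixed $\delta$ we have $S^*=2\sqrt{n\delta}+\frac43\delta+o(1)$, so
$$\mathsf m_n(\sigma^2S^*)=\sigma^2\sqrt{n\delta}-\sqrt2\,\sigma q(n\delta)^{1/4}+\tfrac14\ln n+O(1).$$
Both terms of the converse in [7] are thus attained. At the throughput achieved in [7], the least key length is $\mu[1-\sigma^2]^+\sqrt{n\delta}+o(\sqrt n)$.

### B. Noise Threshold for Keyless Communication

For fixed $\delta$ and large $n$, let $v_n$ be the least $v\in[1/2,2]$ such that $\Lambda_n(S)\le\mathsf m_n(vS)$ for some $S\in[S^*/2,S^*)$.

**Corollary 2.** *Fix $\epsilon$, $\delta$ and $c>0$, and let $\sigma$ vary in a compact subset of $(0,\infty)$. Then*
$$v_n=1+(1+o(1))(n\delta)^{-1/4}\sqrt{\ln n}.$$
*If $\sigma^2\le v_n-c/\sqrt n$, then $M^*(n,1)=O(1)$. If $\sigma^2\ge v_n+c/\sqrt n$, then $\ln M^*(n,1)\ge(1-o(1))\sqrt{n\delta}$.*

*Proof:* See the Appendix.

The jump occurs because Bob's advantage grows linearly in the energy, while the margin $\ell(S)$ grows like $\sqrt{S\ln S}$. Long messages therefore become keyless before shorter ones.

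### C. Small Covertness Budgets

**Corollary 3.** *Fix $\epsilon$, $\sigma$ and $b,c>0$. Let $M\to\infty$, $\delta=M^{-b+o(1)}$ and $\ln M\le(1-c)\sigma^2\sqrt{n\delta}$. Then*
$$\frac{\ln K^*(n,M)}{\ln M}\to\begin{cases}[\sigma^{-2}+2\sqrt b/\sigma-1]^+,&b\sigma^2\le1,\\ [2\sigma^{-2}+b-1]^+,&b\sigma^2\ge1.\end{cases}$$

*Proof:* See the Appendix.

This covers, for example, polynomially many messages with $\delta=n^{-1/2}$. For $b\ge1$, a key is needed at every fixed $\sigma$, however large.

## V. Conclusion

For fixed maximal error probability, bounded KL budget and a noise ratio bounded away from zero and infinity, random spherical codes attain the optimal message–key trade-off up to a vanishing change of energy as $M\to\infty$. This answers the question on necessary key size in [7]. We give no rate for the $o(1)$ terms, and where (6) fails we assert only the bracket (5). Vanishing error probabilities and multiple antennas are not treated.

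## Appendix

### A. Proof of Lemma 1

Part (a) follows from the integral in (3), from $g(1)>1/3$ and $\ln(1+u)\le u^\alpha/\alpha$, and from
$$\hat g'(y)=\int_0^1\frac{\theta e^y\,d\theta}{1+\theta e^y},\qquad \hat g''(y)=\int_0^1\frac{\theta e^y\,d\theta}{(1+\theta e^y)^2}.$$

For (b), let $V=\sqrt S\xi-\ell$. Then $-\partial_\ell\mathsf R=\mathbb E\hat g'(V)$ and $2\partial_S\mathsf R=\partial_\ell^2\mathsf R=\mathbb E\hat g''(V)$. The last bound in (11) follows from (a), from $\hat g(y)\le y^++\min(1,e^y)$, and from $\mathbb EV^+\le(S/\ell)\mathbb P(V>0)$.

Exponential tilting gives
$$\mathsf R\,e^{\alpha\ell-\alpha^2S/2}=\mathbb E[\hat g(V')e^{-\alpha V'}],\qquad V'=V+\alpha S .$$
This is at most $1/\alpha$. If $\alpha<1$, then $V'$ is centered, and the event $|V'|\le1$ contributes at least $c/\sqrt S$. If $\alpha=1$, the event $V'\le0$ contributes at least $1/6$.

For (c), the closed form in (3) gives $0\le\hat g(y)-(y-1)^+=O(e^{-|y-1|/2})$. Moreover $\mathbb E(V-1)^+=\sqrt S\psi(t)$, and the density of $V-1$ at $y$ is at most $S^{-1/2}\phi(t)e^{-ty/\sqrt S}$. Integration gives the claim.

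For (d), let $u=ve^{\sqrt L\xi-L/2}$, so that $g_L(v)=\mathbb Ef(u)/v$. The heat equation gives $\partial_L\mathbb EF(u)=\frac12\mathbb E[u^2F''(u)]$. The function $u^2f''(u)=u^2/(1+u)$ is convex and lies between $0$ and $3f(u)$. Apply the identity to $f$ and then to this function. ∎

### B. Proof of Lemma 2

Put $E'=E+h$, $\nu=n-1$ and $\beta=\phi(q)/\sqrt E$.

*1) Mean error probability.* Suppose that $\boldsymbol X_1$ is sent and $\boldsymbol Y$ is received. The decoder maximizes $T_j=\sqrt\nu\cot\angle(\boldsymbol X_j,\boldsymbol Y)$. By rotation invariance the $T_j$ are independent, and for $j\ge2$ they have the Student density $p$ with $\nu$ degrees of freedom.

We have $T_1=(\sqrt{E'}+\xi_1)/\varrho$, where $\nu\varrho^2$ is an independent $\chi^2_\nu$ variable. Both $\mathbb E\varrho-1$ and $\mathbb E(\varrho-1)^2$ are $O(1/n)$. Taylor's formula therefore gives
$$\mathbb P(T_1\le t)=\Phi(t-\sqrt{E'})+O(1/E)\qquad(|t|\le2\sqrt E).\tag{14}$$

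The derivative of $-(\nu+t^2)p(t)/((\nu-1)t)$ is $p(t)(1+O(t^{-2}+\nu^{-1}))$. Hence, for $t\sim\sqrt E$,
$$\mathbb P(T_2>t)\sim p(t)/t\sim t^{-1}\phi(t)e^{t^4/(4n)}.$$
By (1), uniformly for $|y|\le E^{1/4}$,
$$M\,\mathbb P\big(T_2>\sqrt E-q+y/\sqrt E\big)=e^{-\gamma-y+o(1)}.$$

Let $\Xi=\sqrt E(\max_{j\ge2}T_j-\sqrt E+q)$. It converges in law to the distribution $\exp(-e^{-\gamma-y})$, which has mean zero. Also $\mathbb P(\Xi>y)\le e^{-y}$ for $0\le y\le E^{1/4}$ and large $n$.

Clip $\Xi$ to $[-a,E^{1/4}]$ and call the result $\Xi_a$. Its second moment is bounded, and for a large fixed $a$ we eventually have $\mathbb E\Xi_a\le h/4$. By (14), the mean error probability satisfies
$$\bar\varepsilon\le\epsilon+\beta(\mathbb E\Xi_a-h/2)+O(1/E)\le\epsilon-\beta h/5 .$$
It remains to show that, with the stated probability, every error probability is at most $\bar\varepsilon+O(1/E)$.

*2) The case $\ln n\le E^2$.* Fix $\boldsymbol X_1$. Let $\tilde\varepsilon$ be the probability over the noise that $\langle\boldsymbol X_1,\boldsymbol\xi\rangle\ge-E'/20$ and that some $j\ge2$ with $\langle\boldsymbol X_j,\boldsymbol X_1\rangle\le E'/20$ scores at least as high as word $1$. Then $\mathbb E\tilde\varepsilon\le\bar\varepsilon$.

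The event associated with $j$ forces $\langle\boldsymbol X_j,\boldsymbol\xi\rangle\ge0.9E'$. Changing one word therefore changes $\tilde\varepsilon$ by at most $d=e^{-0.4E}$. McDiarmid's inequality [16] bounds the probability of an upward deviation $x$ by $\exp(-2x^2/(Md^2))$. Since $M\le e^{0.6E}$,
$$\mathbb P(\tilde\varepsilon>\bar\varepsilon+1/E)\le\exp(-2e^{E/5}/E^2).$$

By (10), all $j\ge2$ satisfy the inner-product condition except with probability $Me^{-n/800}$. When they do, the error probability of word $1$ is at most $\tilde\varepsilon+e^{-E/800}$. A union bound over the $M$ words finishes this case.

*3) The case $\ln n>E^2$.* By (10), except with probability $M^2\exp(-\sqrt n/(2E'^2))$, all inner products between distinct words have modulus at most $n^{-1/4}$. The Gram matrix $\Gamma$ is then within $Mn^{-1/4}$ of $E'I$ in Frobenius norm.

When word $w$ is sent, the score vector is Gaussian with covariance $\Gamma$ and with the $w$th column of $\Gamma$ as its mean. By Pinsker's inequality, its law is within total variation $O(Mn^{-1/4})=o(1/E)$ of the law for $\Gamma=E'I$. On this event, all error probabilities are therefore within $o(1/E)$ of one deterministic number. The event has probability $1-o(1/E)$, so that number is within $o(1/E)$ of $\bar\varepsilon$. ∎

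### C. Proof of Lemma 3

Let $r(x)=e^{-x}-1+x\ge0$. Differentiation in $u$ verifies that, for $u\ge-1$,
$$(1+u)\ln(1+u)-u=\int_0^\infty e^{-\lambda}r(\lambda u)\,\frac{d\lambda}{\lambda^2}.\tag{15}$$
For $u\ge0$ the left side is $f(u)$. Taking $u=U-1$ gives, for any $U\ge0$ of mean one,
$$\mathbb E[U\ln U]=\int_0^\infty(\mathbb Ee^{-\lambda U}-e^{-\lambda})\,\frac{d\lambda}{\lambda^2}.\tag{16}$$

Put $k(\lambda)=\sum_j\mathbb Er(\lambda u_j)$. Independence gives $\mathbb Ee^{-\lambda U}\le e^{k(\lambda)-\lambda}$. By (15), (16) and $e^k-1-k\le e^k\min(1,k^2)$,
$$\mathbb E[U\ln U]-\sum_j\mathbb Ef(u_j)\le\int_0^\infty e^{k(\lambda)-\lambda}\min\{1,k(\lambda)^2\}\,\frac{d\lambda}{\lambda^2}.$$
Here $k(\lambda)\le\kappa\lambda\max(1,\lambda)$, and $k(\lambda)-\lambda$ is nonpositive and nonincreasing.

The interval $[0,1]$ contributes at most $\kappa^2$. If $\kappa>1/2$, the rest contributes at most $1\le4\kappa^2$. Otherwise put $\lambda_0=1/(2\kappa)$. On $[1,\lambda_0]$ the integrand is at most $\kappa^2\lambda^2e^{-\lambda/2}$, and the remaining integral is at most $e^{-\lambda_0/2}/\lambda_0=O(\kappa^2)$. ∎

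### D. Proof of Theorem 2

Let $\boldsymbol X$ be uniform with energy $S$, and let $\bar Q$ be the law of $\boldsymbol Z=\boldsymbol X+\boldsymbol\xi$. Write $\rho=d\bar Q/dQ_S$, $i=i_S(\boldsymbol X,\boldsymbol Z)$ and $\mathsf C=\mathsf C_n(S)$. Note that $nP^2=O(1)$.

*1) The mean output.* Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X$, and put $\vartheta=P^2/(1+2P)$. A Gaussian integral and (10) give
$$\int\rho^2dQ_S=(1+\vartheta)^{n/2}\,\mathbb E\exp\frac{(1+P)\langle\boldsymbol X,\boldsymbol X'\rangle-PS}{1+2P}\le e^{n\vartheta^2/2}=1+O(P^2).$$
Hence $\mathbb D(\bar Q\|Q_S)=O(P^2)$. By Chebyshev's inequality, the set $\mathcal B=\{\rho<e^{-\eta/2}\}$ satisfies $\bar Q(\mathcal B)\le Q_S(\mathcal B)=O(P^2)$.

*2) The finite codebook.* Put $u=e^i/(N\rho(\boldsymbol Z))$ and $\kappa(\boldsymbol z)=\mathbb E[\min(1,u)\mid\boldsymbol Z=\boldsymbol z]$. Apply Lemma 3 to the sum $(dQ_{\mathcal C}/d\bar Q)(\boldsymbol z)$ and integrate against $\bar Q$. Since $\mathbb EQ_{\mathcal C}=\bar Q$,
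$$\mathbb E\,\mathbb D(Q_{\mathcal C}\|Q_S)\le\mathbb Eg(u)+O\big(\mathbb E\kappa(\boldsymbol Z)^2\big)+O(P^2).\tag{17}$$

Let $v=e^{i-\mathsf C-\ell-\eta/2}$. Off $\mathcal B$ we have $u\le v$. On $\mathcal B$ we have $g(u)\le g(v)+\ln(1/\rho)$. Since $\rho\ln(1/\rho)\le1$, it follows that $\mathbb Eg(u)\le\mathbb Eg(v)+O(P^2)$.

Put $\lambda=S^{-1/2}$. If $\|\boldsymbol z\|^2\le n(1+2\lambda)$, then (10) and $\mathsf C\le S/2$ give
$$\ln\mathbb Ee^{(1+\lambda)i_S(\boldsymbol X,\boldsymbol z)}\le\tfrac12(1+\lambda)(\lambda+P)P\|\boldsymbol z\|^2\le\lambda\mathsf C+O(1).$$
If also $\boldsymbol z\notin\mathcal B$, then
$$\kappa(\boldsymbol z)\le\mathbb E[v^\lambda\mid\boldsymbol Z=\boldsymbol z]\le e^{O(1)-\ell/\sqrt S}=o(1).$$
Gaussian concentration of the norm gives $\mathbb P(\|\boldsymbol Z\|^2>n(1+2\lambda))\le e^{-1/(8P)}=o(P)$. Thus $\mathbb E\kappa^2\le o(1)\,\mathbb E\min(1,v)+o(P)$.

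By Lemma 1(a), $g(v)+o(1)\min(1,v)\le g(e^{\eta/4}v)$. So (17) becomes
$$\mathbb E\,\mathbb D(Q_{\mathcal C}\|Q_S)\le\mathbb E\hat g(i-\mathsf C-\ell-\eta/4)+o(P).\tag{18}$$

*3) Gaussian comparison.* By (9),
$$i-\mathsf C\le\frac P2+\frac1{1+P}\Big(\sqrt S\xi_1+\frac P2\sum_{k\ge2}(1-\xi_k^2)\Big).$$
The function $\hat g$ is increasing and convex. By Jensen's inequality, replacing each $1$ in the sum by an independent $\xi_k'^2$ can only increase the resulting bound.

Now $\frac12\sum_{k\ge2}(\xi_k'^2-\xi_k^2)=\langle\boldsymbol a,\boldsymbol b\rangle$ for independent standard normal vectors $\boldsymbol a,\boldsymbol b$. Given $\boldsymbol a$, the random term is centered normal with variance $(S+P^2\|\boldsymbol a\|^2)/(1+P)^2$. This is at most $S$ when $\|\boldsymbol a\|^2\le2n$. The opposite event has probability at most $e^{-cn}$ and contributes $o(P)$, because $\hat g(y)\le1+y^+$.

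Since $P/2\le\eta/4$ eventually, (18) is at most $\mathsf R(S,\ell)+o(P)$. Now apply (8). ∎

### E. Proof of Lemma 4

Šidák's inequality [14] states that $\mathbb P(|\zeta_j|\le z_j\text{ for all }j)\ge\prod_j\mathbb P(|\zeta_j|\le z_j)$. Integrating over level sets extends it to products of even log-concave functions. Define
$$TF(x)=\mathbb E\Big[F\Big(\frac{x+\xi}{\sqrt2}\Big)F\Big(\frac{x-\xi}{\sqrt2}\Big)\Big].$$
Marginals of log-concave functions are log-concave [15], so $T$ preserves log-concavity.

Let $\zeta'$ be an independent copy of $\zeta$. The vectors $(\zeta\pm\zeta')/\sqrt2$ are again independent copies. Applying Šidák's inequality to $\zeta'$ with $\zeta$ fixed gives $(\mathbb E\prod_jF_j(\zeta_j))^2\ge\mathbb E\prod_jTF_j(\zeta_j)$. After $m$ steps, with $k=2^m$,
$$\Big(\mathbb E\prod_jF_j(\zeta_j)\Big)^k\ge\mathbb E\prod_jT^mF_j(\zeta_j).\tag{19}$$

Since $F_j$ is positive near $0$, the infimum $I(F_j)$ is attained at some $a_j$. Put $H_j(x)=F_j(x)e^{a_jx}/I(F_j)$. Then $H_j\phi$ is a probability density with mean zero and finite positive variance, and
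$$T^mF_j(x)=I(F_j)^ke^{-a_j\sqrt k\,x}\,T^mH_j(x).$$

The function $(T^mH_j)\phi$ is the density of $k^{-1/2}$ times a sum of $k$ independent samples from $H_j\phi$. By the central limit theorem, its masses on $[-2,-1]$ and $[1,2]$ are bounded below for large $m$. Being log-concave, it is then bounded below on $[-1,1]$.

The right side of (19) is therefore at least
$$c^Ne^{-\sqrt k\sum_j|a_j|}\,\mathbb P(\max_j|\zeta_j|\le1)\prod_jI(F_j)^k,$$
with $c$ independent of $m$. Take $k$th roots and let $m\to\infty$. ∎

### F. Proof of Lemma 5

*(a)* For $F=\mathbf 1_{(-\infty,z]}$ we have $\mathbb E[F(\xi)e^{a\xi}]=e^{a^2/2}\Phi(z-a)$. This convex function of $a$ is below $1$ at $a=0$ and, for large $z$, above $1$ at $a=z^{-2}$. Hence
$$I(F)\ge\Phi(z-z^{-2})=\exp\big(-(1+o(1))\Phi(-z)\big),$$
and Lemma 4 applies.

*(b)* Let $Y=e^{\sqrt s\xi-s/2}$ and $F(x)=\exp(-we^{\sqrt sx-s/2})$ with $w>0$. Jensen's inequality gives $\ln I(F)\ge-w$. We claim that, for $s\ge1$,
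$$\ln I(F)\ge-w+\mathbb Er(wY)-6sw^2.\tag{20}$$
If $sw>1/6$, this follows from $\mathbb Er(wY)\le w$.

Otherwise let $\Psi(w)=-\ln\mathbb Ee^{-wY}$, which is increasing and concave with $0\le\Psi(w)\le w$. With $y=a\sqrt s$,
$$\ln\mathbb E[F(\xi)e^{a\xi}]=y^2/(2s)-\Psi(we^y).$$
For $y\le0$ this is at least $-\Psi(w)$. For $0\le y\le1$ it is at least
$$y^2/(2s)-(1+2y)\Psi(w)\ge-\Psi(w)-2sw^2 .$$
It is nonpositive at $y=0$ and nonnegative at $y=1$, so by convexity it is nonnegative for $y\ge1$. Finally, $1-\mathbb Ee^{-wY}=w-\mathbb Er(wY)\le1/6$ gives $\Psi(w)\le w-\mathbb Er(wY)+w^2$. This proves (20).

Let $s_j=\|\boldsymbol v_j\|^2$ and $Y_j=e^{\langle\boldsymbol v_j,\boldsymbol\xi\rangle-s_j/2}$. The divergence equals $\mathbb E[U\ln U]$ with $U=\sum_j\pi_jY_j$. Lemma 4, (20) and $e^x\ge1+x$ give
$$\mathbb Ee^{-\lambda U}\ge e^{-\lambda}\Big(1+\sum_{j:s_j\ge L}\big[\mathbb Er(\lambda\pi_jY_j)-6s_j\lambda^2\pi_j^2\big]\Big).$$
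By (15) and (16),
$$\mathbb E[U\ln U]\ge\sum_{j:s_j\ge L}\pi_j\big[g_{s_j}(\pi_j)-6s_j\pi_j\big].\tag{21}$$

Splitting a component into identical copies does not change the mixture. For $s_j\ge L$, put $y_j=\min\{g_L(\pi_j),1/20\}$, so that $y_j\le g_{s_j}(\pi_j)$. Split component $j$ into $2^m$ copies of weight $\pi'=2^{-m}\pi_j$, where $m\ge0$ is largest subject to $g_{s_j}(\pi')\ge y_j$.

Concavity and Lemma 1(a) give
$$2y_j>g_{s_j}(\pi')\ge\tfrac16\min(1,\pi'e^{s_j/2}),$$
so $\pi'\le12y_je^{-s_j/2}$. In (21) the copies together contribute at least $\pi_jy_j(1-72s_je^{-s_j/2})$. Since $se^{-s/2}$ decreases for $s\ge2$, part (b) follows. ∎

### G. Proof of Theorem 3

*1) Nearly equal energies.* We first prove a claim for any $E\to\infty$ with $E=O(\sqrt n)$. If $M'$ words have maximal error probability at most $\epsilon$ and $|e_j-E|\le b$ for a fixed $b$, then
$$d:=\ln M'-\mathsf m_n(E)\le(\bar e-E)/2+o(1).\tag{22}$$
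We may assume that $d$ is bounded. Indeed, (22) is trivial for $d<-b$, and if $d>b+1$ we can delete words to obtain a bounded counterexample.

Put $\tau=E^{-1/2}$ and give Bob the pair
$$\boldsymbol Y_1=\sqrt{1-\tau}\,\boldsymbol x+\boldsymbol\xi,\qquad \boldsymbol Y_2=\sqrt\tau\,\boldsymbol x+\boldsymbol\xi'.$$
He can form his original observation as $\sqrt{1-\tau}\,\boldsymbol Y_1+\sqrt\tau\,\boldsymbol Y_2$. Let $\mathbb P_j$ be the law of the pair under word $j$. Put $\mathbb Q=Q_{(1-\tau)E}\otimes Q_0$ and $i_j=\ln(d\mathbb P_j/d\mathbb Q)$. Since decoding regions are disjoint,
$$M'(1-\epsilon)\le\mathbb E_{\mathbb Q}\max_je^{i_j}=\int_{\mathbb R}e^x\,\mathbb Q(\max_ji_j>x)\,dx.\tag{23}$$

By (9), under $\mathbb P_j$,
$$i_j=\frac{e_j}2-\frac{E^2}{4n}+\sqrt E\,\zeta+\omega+\omega',\qquad \zeta=\sqrt{1-\tau}\,\xi_1+\sqrt\tau\,\xi_1'.$$
Here $\omega$ is the multiple of $\sum_{k\ge2}(\xi_k^2-1)$ in (9). It is centered, independent of $\zeta$, and of bounded variance. The remainder satisfies $\mathbb E\omega'^2=O(1/E)$, because $E/n=O(1/E)$ and $|e_j-E|\le b$.

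Remove $\omega$ by a second-order Taylor expansion of $\Phi$, and $\omega'$ by Chebyshev's inequality at level $E^{-1/8}$. Uniformly in $j$ and $x$, this gives
$$\mathbb P_j(i_j>x)=\Phi\Big(\frac{e_j/2-E^2/(4n)-x}{\sqrt E}\Big)+O(E^{-5/8}).\tag{24}$$

Put $\beta=\phi(q)/\sqrt E$ and
$$x_0=\ln(M'\beta)=E/2-q\sqrt E-E^2/(4n)-\gamma+d .$$
A change of measure gives $\mathbb Q(i_j>x)=e^{-x}\int_0^\infty e^{-v}\,\mathbb P_j(x<i_j\le x+v)\,dv$. For each fixed $y$, (24) therefore yields
$$\mathbb P_j(i_j>x_0+y)=1-\epsilon+\beta\Big(\frac{e_j-E}2+\gamma-d-y+o(1)\Big),\qquad \sum_j\mathbb Q(i_j>x_0+y)\to e^{-y}.\tag{25}$$

Write $i_j=i_j^{(1)}(\boldsymbol Y_1)+\sqrt\tau\langle\boldsymbol x_j,\boldsymbol Y_2\rangle-\tau e_j/2$. By Markov's inequality, the event $\max_ji_j^{(1)}>x_0+y+\sqrt E/4$ has $\mathbb Q$-probability $O(\sqrt Ee^{-\sqrt E/4})$. Outside this event and given $\boldsymbol Y_1$, each set $\{i_j>x_0+y\}$ is a half-space in $\boldsymbol Y_2$ at distance at least $E^{1/4}/5$ from the origin. Lemma 5(a), followed by Jensen's inequality over $\boldsymbol Y_1$, gives
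$$\mathbb Q(\max_ji_j>x_0+y)\le1-\exp(-e^{-y})+o(1).\tag{26}$$

Split the integral in (23) at $x_0+y_1$, with $y_1$ fixed. By the union bound and (25), the upper part is at most
$$\sum_j\mathbb E_{\mathbb Q}(e^{i_j}-e^{x_0+y_1})^+=M'(1-\epsilon)+M'\beta\Big(\frac{\bar e-E}2+\gamma-d-y_1-1+o(1)\Big).$$
By (26) and dominated convergence, the lower part is at most $M'\beta(A(y_1)+o(1))$, where
$$A(y_1)=\int_{e^{-y_1}}^\infty\frac{1-e^{-w}}{w^2}\,dw .$$
Integration by parts and the expansion of the exponential integral give $A(y_1)-y_1\to1-\gamma$ as $y_1\to\infty$. Substitute in (23), and let $n\to\infty$ and then $y_1\to\infty$. This proves (22).

*2) Words of low energy.* Words of energy at most $E'$ can be given energy exactly $E'$ by adding a coordinate that the decoder ignores. By (22), there is a constant $E_1$ such that, for $E_1\le E'\le E$, their number is at most $e^{\mathsf m_n(E')+2}$.

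Now take $E=E_n(M)$. Since $\mathsf m_n'\ge1/4$, the fraction of words with $e_j\le E-y$ is $O(e^{-y/4})$, uniformly in $y\ge0$. In particular $\overline{(E-e_j)^+}\le A_0$ for a constant $A_0$.

*3) The truncated mean.* Fix a large $b$. If a fraction at least $A_0/b$ of the words has $e_j>E+b$, then $\overline{\min(e_j,E+b)}\ge E$.

Otherwise the words with $|e_j-E|\le b$ form a fraction $1-O(1/b)$. By (22), their mean energy is at least $E-O(1/b)-o(1)$. The words below $E-b$ lower the overall mean by $O(be^{-b/4})$.

In both cases $\overline{\min(e_j,E+b)}\ge E-O(1/b)-o(1)$. Let $b\to\infty$. ∎

### H. Proof of Theorem 4

If $U$ is the likelihood ratio of two equivalent laws, their divergence equals
$$\mathbb E[\ln U-1+1/U],\tag{27}$$
with expectation under the first law. The integrand is nonnegative.

By (13), $\ell/\sqrt S\to\infty$. Passing to a subsequence, either $\ell=o(S)$ or $\ell\ge cS$.

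*1) The case $\ell=o(S)$.* Let $t=(\ell+1)/\sqrt S$. Then $\phi(t)/\sqrt S=o(\Phi(-t))$.

Send a uniformly chosen word, and let $i$ be its information density (9). We have $dQ_{\mathcal C}/dQ_S\ge e^i/N$ and $\bar s\ge S$. So (8) and (27) give
$$\Delta\ge\mathbb E(i-\ln N-1)^+\ge\mathbb E[(i-\ln N-1)\mathbf 1\{\xi_1>t\}].$$
Given word $j$, the last expectation equals
$$\Phi(-t)\Big[\mathsf C_n(S)-\ln N-1+\frac{s_j-S}{2(1+P)}\Big]+\frac{\phi(t)}{1+P}\Big[\sqrt{s_j}-\frac{Pt}2\Big].$$
Average over $j$, using $\sqrt{s_j}\ge\sqrt S-(S-s_j)^+/\sqrt S$ and $P=O(1/S)$. This gives
$$\Delta\ge\sqrt S\phi(t)+\Phi(-t)[\mathsf C_n(S)-\ln N-1-o(1)].$$
On the other hand, Lemma 1(c) gives $\Delta=\sqrt S\phi(t)-\Phi(-t)[\ell+1+o(1)]$. Comparing the two proves the claim.

*2) The case $\ell\ge cS$.* By (11), $\Delta$ is exponentially small in $S$. Since $\Delta\ge cS/n$, the blocklength $n$ is at least exponential in $S$. Suppose, for a contradiction, that $\ln N\le\mathsf C_n(S)+\ell-\eta$ with $\eta>0$ fixed.

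*Splitting the observation.* Put $\tau=S^{-3/4}$ and $S_1=(1-\tau)S$. For a uniform index $J$, let
$$\boldsymbol Z_1=\sqrt{1-\tau}\,\boldsymbol x_J+\boldsymbol\xi,\qquad\boldsymbol Z_2=\sqrt\tau\,\boldsymbol x_J+\boldsymbol\xi'.$$
This pair is a rotation of Willie's observation together with independent noise. Its divergence from $Q_0\otimes Q_0$ is therefore $\mathbb D(Q_{\mathcal C}\|Q_0)$.

Let $\pi_j=\mathbb P(J=j\mid\boldsymbol Z_1)$ and $\hat{\boldsymbol x}=\sum_j\pi_j\boldsymbol x_j$. Define
$$D_1=\mathbb D(\mathbb P_{\boldsymbol Z_1}\|Q_{S_1}),\qquad D_2=\mathbb E\,\mathbb D\Big(\sum_j\pi_j\mathcal N\big(\sqrt\tau(\boldsymbol x_j-\hat{\boldsymbol x}),I\big)\Big\|Q_0\Big).$$
The chain rule and (8) give
$$\mathsf G_n(S)+\Delta\ge\mathsf G_n(S_1)+D_1+\frac\tau2\mathbb E\|\hat{\boldsymbol x}\|^2+D_2.\tag{28}$$
In particular, $\mathbb E\|\hat{\boldsymbol x}\|^2\le2\Delta/\tau+S^2/n=O(S\Delta)$.

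In the other direction, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat{\boldsymbol x}\|^2\ge\frac{(\mathbb E\langle\boldsymbol x_J,\boldsymbol Z_1\rangle)^2}{\mathbb E\|\boldsymbol Z_1\|^2}=\frac{(1-\tau)\bar s^2}{n+(1-\tau)\bar s}\ge2S\,\mathsf G_n'(S_1).$$
Since $\mathsf G_n''\le1/(2n)$, inequality (28) now yields
$$D_1+D_2\le\Delta+\frac{(\tau S)^2}{4n}=(1+o(1))\Delta.\tag{29}$$

*Bounding the posterior weights.* Let $U=(d\mathbb P_{\boldsymbol Z_1}/dQ_{S_1})(\boldsymbol Z_1)$. By (27), (29) and Markov's inequality, the event
$$\mathcal B=\{U>e^{\eta/4}\}\cup\{\|\hat{\boldsymbol x}\|>1\}$$
has probability $O(S\Delta)$.

Let $\mathcal J=\{j:s_j\ge S-\sqrt S\}$ and $\tilde s_j=\min(s_j,S+\sqrt S)$. By hypothesis, $|\mathcal J|/N\to1$, and the mean of $\tilde s_j$ over $\mathcal J$ is at least $S$. Put
$$a_j=(1-\tau)\tilde s_j,\qquad L=\tau(S-3\sqrt S),\qquad v_0=e^{-S/2-\ell+\eta/2},\qquad V_j=v_0e^{a_j/2+\sqrt{a_j}\xi_1}.$$

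Suppose that $J=j\in\mathcal J$, that $0\le\xi_1\le S$, and that $\sum_{k\ge2}\xi_k^2\le n+n^{2/3}$. The last event is independent of $\xi_1$ and has probability $1-o(1)$. For $\xi_1\ge0$, the expression (9) increases with the word's energy. As $n$ is at least exponential in $S$, we obtain
$$i_{S_1}(\sqrt{1-\tau}\,\boldsymbol x_j,\boldsymbol Z_1)\ge a_j/2+\sqrt{a_j}\xi_1-o(1).$$
Now $\pi_j=e^{i_{S_1}}/(NU)$. Outside $\mathcal B$ we therefore have $\pi_j\ge V_j$ and $\tau\|\boldsymbol x_j-\hat{\boldsymbol x}\|^2\ge L$. Lemma 5(b) gives
$$D_2\ge\frac{1-o(1)}N\sum_{j\in\mathcal J}\mathbb E\big[\min\{g_L(V_j),S^{-2}\};\,0\le\xi_1\le S\big]-S^{-2}\,\mathbb P(\mathcal B).\tag{30}$$
The last term is $o(\Delta)$.

*Removing the truncations.* Let $b_j=a_j+L=\tilde s_j+o(1)$. Then
$$\mathbb Eg_L(V_j)=g_{b_j}(v_0)=\mathsf R(b_j,\ell_j),\qquad \ell_j=\ell+O(\sqrt S).$$
Put $\alpha=\min(1,\ell_j/b_j)$, which is bounded away from zero, and $B_j=v_0^\alpha e^{\alpha(1+\alpha)b_j/2}$. By (11), $B_j=O(\sqrt S)\,g_{b_j}(v_0)$.

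Lemma 1(a) gives $g_L(v)\le\alpha^{-1}v^\alpha e^{\alpha(1+\alpha)L/2}$. Using this with $\alpha$ and then with $\alpha/2$,
$$\mathbb E[g_L(V_j);\,\xi_1\notin[0,S]]\le\alpha^{-1}B_j\,\mathbb P(\xi+\alpha\sqrt{a_j}\notin[0,S]),$$
$$\mathbb E[g_L(V_j)^2]\le4\alpha^{-2}B_je^{-\alpha^2L/4}.$$
Since $L\sim S^{1/4}$, both bounds are smaller than $g_{b_j}(v_0)$ by more than any power of $S$. Because $\min(y,S^{-2})\ge y-S^2y^2$, the $j$th expectation in (30) is $(1-o(1))g_{b_j}(v_0)$, uniformly in $j$.

*Conclusion.* By Lemma 1(d) and Jensen's inequality,
$$D_2\ge(1-o(1))\,g_S(v_0)-o(\Delta).$$
Convexity in $\ell$ and (11) give $g_S(v_0)=\mathsf R(S,\ell-\eta/2)\ge(1+c\eta)\Delta$. This contradicts (29). ∎

### I. Proofs of Corollaries 1–3

Let $S\to\infty$, and suppose that $\Delta=\delta-\mathsf G_n(S)$ satisfies $\ln(1/\Delta)=o(S)$. Then $t=\psi^{-1}(\Delta/\sqrt S)$ tends to infinity and is $o(\sqrt S)$. Since $\psi'(t)=-\Phi(-t)$, Lemma 1(c) gives
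$$\mathsf R(S,t\sqrt S-1+y)=\Delta-(y+o(1))\Phi(-t)$$
for each fixed $y$. Hence
$$\ell(S)=t\sqrt S-1+o(1),\qquad t^2\sim2\ln(\sqrt S/\Delta).\tag{31}$$

*Corollary 1.* Under (6), convexity gives $\mathsf G_n(S)\le\delta S/S^*$, so $\Delta\ge c/\sqrt S$. Substituting (31) and (1) in (7) gives (a). Rounding is negligible because the expression tends to infinity.

Let $k_n(S)=\Lambda_n(S)-\mathsf m_n(\sigma^2S)$. For $\sigma<1$, its derivative is at least $(1-\sigma^2)/4$ on $[S_0,S^*)$, for a constant $S_0$ and large $n$. It is bounded in $n$ at each fixed $S$ and tends to infinity at $S^*$. Thus $S_K$ exists and tends to infinity.

Fix $h>0$ and apply (5) with $\eta$ small relative to $h$. At most $K$ keys suffice when $S_n=S_K-h+o(1)$, and they do not suffice when $S_n\ge S_K+h$. This proves (b).

For (c), take $S=S^*-h$. Then (31) gives $\ell(S)=O(\sqrt{S\ln n})$, so $k_n(S)\to-\infty$. By (5), $K=1$ suffices when $S_n=S^*-2h+o(1)$, while no code exists when $S_n\ge S^*+h$. Let $h\to0$. ∎

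*Corollary 2.* For $S\to\infty$, $S<S^*$ and $v$ in a compact subset of $(0,\infty)$,
$$\Lambda_n(S)-\mathsf m_n(vS)=\ell(S)-(v-1)S/2+O(\sqrt S).$$
By (13), the inequality $\Lambda_n(S)\le\mathsf m_n(vS)$ forces
$$v-1\ge(2-o(1))\sqrt{(\ln S)/S}.\tag{32}$$
By (31), this bound is asymptotically attained at $S=\theta S^*$ for each fixed $\theta\in[1/2,1)$. Letting $\theta\to1$ gives the formula for $v_n$. It also shows that the minimum is attained at some $S_c\sim S^*$.

Suppose that $\sigma^2\ge v_n+c/\sqrt n$, and take $M=\lceil e^{\Lambda_n(S_c)}\rceil$. Then $S_n\le(v_nS_c+o(1))/\sigma^2$, which is below $S_c$ by a positive constant. By (5), $K^*=1$, and $\ln M\sim\sqrt{n\delta}$.

Suppose instead that $\sigma^2\le v_n-c/\sqrt n$ and that keyless codes exist with $M\to\infty$ along a subsequence. By (5), the point $S=S_n-\eta$ satisfies $\Lambda_n(S)\le\mathsf m_n(vS)$ with $v=\sigma^2(1+\eta/S)$. If $S\ge S^*/2$, then $1<v<v_n$ for small $\eta$, contradicting the definition of $v_n$. If $S<S^*/2$, then (32) gives $\sigma^2-1\ge(\sqrt2-o(1))(v_n-1)$, again a contradiction. ∎

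*Corollary 3.* Since $\mathsf G_n(S)\le S^2/(4n)$, condition (6) holds and $\Delta$ is of order $\delta$. With $S=S_n\sim2\sigma^{-2}\ln M$, the bounds (11) and (13) give
$$\alpha\ell-\alpha^2S/2=(b\sigma^2/2+o(1))S,\qquad\alpha=\min(1,\ell/S).$$
So $\ell/S$ tends to $\sigma\sqrt b$ if $b\sigma^2\le1$, and to $(1+b\sigma^2)/2$ otherwise. Substitute in (7). ∎
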